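# On greedy approximation of sets with slowly decaying Kolmogorov widths

Claude

*Autonomous unpublished manuscript*

**Keywords:** Greedy algorithm, Reduced basis method, Kolmogorov widths, Small smoothness

**Abstract.** Suppose the Kolmogorov widths of a compact set $\mathcal F\subset L_p$ are $O(n^{-\alpha})$. The known estimates for the greedy algorithm give a power rate only if $\alpha>\mu=|\frac1p-\frac12|$. We ask how much of the exponent survives when $\alpha$ is small. For every $p\ne2$ and $0<\alpha\le\mu^2/108$ we construct a compact set in $\ell_p$ with widths at most $n^{-\alpha}$ which the span of any $m$ of its elements approximates no better than $cm^{-\beta}$, where $\beta=2\mu^2e^{-\mu^2/(80\alpha)}$. Consequently, in an infinite dimensional real Banach space, either the greedy algorithm keeps every exponent up to an arbitrarily small loss, or its guaranteed exponent is exponentially small in $1/\alpha$ as $\alpha\to0$. We do not decide whether some positive exponent always survives in $L_p$ for finite $p\neq2$.

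## 1. Introduction

Let $\mathcal F$ be a compact subset of a real Banach space $X$. The greedy algorithm of the reduced basis method [10] starts from $V_0=\{0\}$ and obtains $V_{n+1}$ by adjoining to $V_n$ an element of $\mathcal F$ farthest from $V_n$. Its error is $\sigma_n(\mathcal F)=\operatorname{dist}(\mathcal F,V_n)$. We measure it against

$$
d_n(\mathcal F)=\inf_{V\subset X,\ \dim V\le n}\operatorname{dist}(\mathcal F,V),\qquad
\bar d_n(\mathcal F)=\inf_{f_1,\dots,f_n\in\mathcal F}\operatorname{dist}\big(\mathcal F,\operatorname{span}\{f_1,\dots,f_n\}\big).
$$

Every run of the algorithm satisfies $d_n\le\bar d_n\le\sigma_n$.

In a Hilbert space, $d_n=O(n^{-\alpha})$ implies $\sigma_n=O(n^{-\alpha})$ for every $\alpha>0$ [2]. General Banach spaces were treated in [5], with a loss of $n^{1/2+\epsilon}$. Wojtaszczyk [19] proved that in $L_p$

$$
\sigma_n=O(n^{\mu-\alpha}\ln^\alpha n)\qquad\text{provided that}\quad \alpha>\mu:=\Big|\frac1p-\frac12\Big|. \tag{1}
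$$

Nguyen [15] reduced the logarithmic factor, and Li and Siegel [8] gave bounds in terms of entropy numbers. None of these results yields a power rate when $\alpha\le\mu$.

Let $\beta_X(\alpha)$ be the supremum of those $\beta\ge0$ for which $d_n(\mathcal F)=O(n^{-\alpha})$ implies $\sigma_n(\mathcal F)=O(n^{-\beta})$, for all compact $\mathcal F\subset X$ and all runs of the algorithm. Then (1) gives $\beta_{L_p}(\alpha)\ge\alpha-\mu$.

Upper bounds have come from the diagonal sets $\{j^{-b}e_j\}\cup\{0\}\subset\ell_p$ with $2<p<\infty$. For $b>1/p$ they show that $\beta_{L_p}(\alpha)=\alpha-\mu$ when $\alpha>\frac12$ [19]. For $b<1/p$ the same computation gives $d_n=O(n^{-bp/2})$, so these sets show only that $\beta_{L_p}(\alpha)\le2\alpha/p$ when $\alpha<\frac12$. One may therefore suspect that the restriction in (1) is an artefact of its proof.

Does the greedy algorithm in $L_p$, $p<\infty$, always retain a fixed fraction of the exponent $\alpha$? We show that it does not, and that no other rule for selecting elements of $\mathcal F$ does.

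**Corollary 2.7.** *Let $X$ be an infinite dimensional $L_p$ space, $1\le p\le\infty$, $p\ne2$, and let $0<\alpha\le\mu^2/108$. There are a compact set $\mathcal F$ in the unit ball of $X$ and $c>0$ such that for all $n,m\ge1$*

$$
d_n(\mathcal F)\le n^{-\alpha},\qquad \sigma_m(\mathcal F)\ge\bar d_m(\mathcal F)\ge c\,m^{-\beta},\qquad \beta=2\mu^2\exp\Big(-\frac{\mu^2}{80\alpha}\Big).
$$

Thus even a fixed power of $\alpha$ cannot be retained, however close $p$ is to $2$. In Section 3 we deduce an alternative for all infinite dimensional spaces: either $\beta_X(\alpha)=\alpha$ for every $\alpha$, or $\beta_X(\alpha)\le e^{-c/\alpha}$ for all small $\alpha$.

Comparisons of one $\bar d_m$ with one $d_n$ appear in [4,13,14,19]. For the related problem of column subset selection, lower bounds against polynomially many columns are known for $p=1,\infty$, and against nearly linearly many for $1<p<2$; see [11,20]. The work closest in spirit to ours is Bourgain's [3]. He used translation invariant spaces on the Cantor group to show that the uniform approximation function of $L_p$, $p\neq1,2,\infty$, has no polynomial bound. These results concern a single scale, whereas our sets must have small widths at every scale.

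We too work with translates on a group of exponent $2$. We find an average $\phi$ of few characters such that $\phi-\phi^2$ factors through a *low dimensional* $\ell_p$ space with small norm. The classical series that corrects an almost idempotent element of a Banach algebra then supplies all the scales at once. The characters are given by matrix products, known in numerical analysis as tensor trains [16]. Enlarging the matrices as $p\to2$ is reminiscent of the use of high rank in [7].

We write $\operatorname{dist}(\mathcal F,V)=\sup_{f\in\mathcal F}\inf_{v\in V}\|f-v\|$, and $p'$ denotes the exponent conjugate to $p$. For other Banach space notions see [1].

## 2. Lower estimates for $L_p$-spaces

Throughout this section $1\le p\le\infty$, $p\ne2$, and

$$
s=\max(p,p'),\qquad r=\lceil1/\mu\rceil .
$$

Thus $1/s=\frac12-\mu$ and $2\le r\le 3/(2\mu)$. The letter $q$ denotes a power of $2$, and $\chi(t)=(-1)^{\operatorname{Tr}t}$ is the standard additive character of the field $\mathbb F_q$.

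**Factorisations.** Let $G=\mathbb F_q^n$ with the bilinear form $\xi\cdot z=\sum\xi_iz_i$, and let $\delta$ be the indicator function of $0\in G$. For $\phi:G\to\mathbb R$ we write $\phi\in\mathcal A(k,t)$ if

$$
\phi(x-y)=\langle u_x,v_y\rangle\qquad(x,y\in G)
$$

for some $u_x\in\ell_{p'}^k$ and $v_y\in\ell_p^k$ with $\|u_x\|_{p'}\le1$ and $\|v_y\|_p\le t$. These classes increase with $k$ and $t$. They are a version of Herz's algebras [6] in which the dimension is recorded.

**Lemma 2.1.**

1. *If $\phi_i\in\mathcal A(k_i,t_i)$, then $\sum c_i\phi_i\in\mathcal A(\sum k_i,\sum|c_i|t_i)$ for finite sums, and $\phi_1\phi_2\in\mathcal A(k_1k_2,t_1t_2)$.*
2. *Every function $z\mapsto\chi(\xi\cdot z)$ is in $\mathcal A(1,1)$.*
3. *If $\phi\in\mathcal A(k,t)$ and $L$ is a linear map into $G$, then $\phi\circ L\in\mathcal A(k,t)$.*
4. *Every $\phi$ is in $\mathcal A(|G|,\|\phi\|_{\ell_s(G)})$.*

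**Proof.** For the sum, omit the terms with $c_it_i=0$ and put $t=\sum|c_i|t_i$ and $w_i=|c_i|t_i/t$. The vectors $\bigoplus_iw_i^{1/p'}u^i_x$ and $\bigoplus_ic_iw_i^{-1/p'}v^i_y$ have norms at most $1$ and $t$. For the product use tensor products.

For (2) take $u_x=v_x=\chi(\xi\cdot x)$, and for (3) take $u_{Lx}$ and $v_{Ly}$. For (4) with $p>2$ take $u_x=e_x$ and $v_y=\phi(\cdot-y)$. If $p<2$ and $\phi\ne0$, take $u_x=\phi(x-\cdot)/\|\phi\|_s$ and $v_y=\|\phi\|_se_y$. □

For a random element $\xi$ of $G$ put $\hat\xi(z)=\mathbb E\chi(\xi\cdot z)$. If $\xi$ is uniform, then $\hat\xi=\delta$. We call $\xi$ and $\zeta$ *$(k,t)$-close* if $\hat\xi-\hat\zeta\in\mathcal A(k,t)$. This is a symmetric relation between their laws, and Lemma 2.1 gives three rules for it.

- **(R1)** Along a chain of close elements both parameters add.
- **(R2)** If $\xi$ has the law of $\zeta$ conditionally on an event of probability at least $1-\epsilon$, then $\xi$ and $\zeta$ are $(|G|,2\epsilon)$-close.
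- **(R3)** Let $\xi,\zeta$ be $(k,t)$-close, and let $L$ be a random affine map, independent of them, with at most $b$ possible values. Then $L\xi$ and $L\zeta$ are $(bk,t)$-close.

Indeed, in (R2) the two laws differ by at most $2\epsilon$ in $\ell_1(G)$. In (R3) a fixed map $L\xi=L_0\xi+g$ gives $\widehat{L\xi}(z)=\chi(g\cdot z)\hat\xi(L_0^{T}z)$, and we average over $L$.

**Products of random matrices.** All matrices below have entries in $\mathbb F_q$. The next lemma is where we use $p\ne2$.

**Lemma 2.2.** *Let $n\le4r$. The product of independent uniform matrices of sizes $2r\times r$ and $r\times n$ is $(q^{17r^2},12r/q)$-close to a uniform $2r\times n$ matrix.*

**Proof.** Let $M_j$ be the product of independent uniform matrices of sizes $2r\times j$ and $j\times n$. Exposing the rows one at a time shows that a uniform $a\times b$ matrix with $a\le b$ has rank less than $a$ with probability at most

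$$
\sum_{i=0}^{a-1}q^{i-b}\le2q^{a-b-1}. \tag{2}
$$

If the first factor of $M_{2r}$ is invertible, then $M_{2r}$ is conditionally uniform. By (R2) it is therefore $(q^{8r^2},4/q)$-close to a uniform matrix.

Now fix $r\le j<2r$. Let $Z,P,Q$ be independent uniform matrices of sizes $(j+1)\times(j+1)$, $(j+1)\times j$ and $j\times(j+1)$. The matrix $PQ$ is a sum of $j$ independent matrices $uv^T$, with $u,v$ independent and uniform. Since

$$
\mathbb E\chi(u^Tzv)=\mathbb P(zv=0)=q^{-\operatorname{rank}z},
$$

we get $\widehat{PQ}(z)=q^{-j\operatorname{rank}z}$.

There are at most $q^{2(j+1)i}$ matrices $z$ of rank $i$. For finite $s$ we have $sj-2(j+1)=s(2\mu(j+1)-1)\ge s$, and so

$$
\|\widehat{PQ}-\delta\|_s^s\le\sum_{i\ge1}q^{(2(j+1)-sj)i}\le2q^{-s}.
$$

Thus $\|\widehat{PQ}-\delta\|_s\le2/q$, which is also clear for $s=\infty$. By Lemma 2.1(4), $PQ$ and $Z$ are $(q^{4r^2},2/q)$-close.

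Take further independent uniform matrices $R$ and $S$ of sizes $2r\times(j+1)$ and $(j+1)\times n$. The map $Z\mapsto RZS$ has at most $q^{12r^2}$ values, so by (R3) the matrices $RPQS$ and $RZS$ are $(q^{16r^2},2/q)$-close.

Conditionally on $Z$ being invertible, $RZS$ has the law of $M_{j+1}$. Conditionally on $P$ and $Q$ having rank $j$, the matrices $RP$ and $QS$ are independent and uniform, so $RPQS$ has the law of $M_j$. By (2) each of these two events has probability at least $1-2/q$. Hence $M_j$ and $M_{j+1}$ are $(3q^{16r^2},10/q)$-close.

Adding over $j$, we find that $M_r$ is $\big((3r+1)q^{16r^2},(10r+4)/q\big)$-close to a uniform matrix. As $r\ge2$, the lemma follows. □

**An almost idempotent function.** Fix an integer $h\ge2$. From now on $G$ is the space of families $(z_\omega)_{\omega\in\{0,1\}^h}$ of $r\times r$ matrices, so that

$$
|G|=q^{r^22^h}.
$$

By a *pair* we mean a couple $A=(A_0,A_1)$ of $r\times r$ matrices. Families of matrices are multiplied by concatenating their indices. In particular the product of $h$ pairs is the element

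$$
A^1\cdots A^h=\big(A^1_{\omega_1}\cdots A^h_{\omega_h}\big)_{\omega\in\{0,1\}^h}
$$

of $G$, where the superscripts are labels. The point of the next proposition is that $\log K$ is linear in $h$, while $\log|G|$ is exponential in $h$.

**Proposition 2.3.** *Let $\xi$ be the product of $h$ independent uniform pairs. Put $\phi=\hat\xi$ and $K=q^{12hr^2}$. Then*

1. *$\phi(0)=1$, and $0\le\phi(z)\le h/q$ for $z\ne0$;*
2. *$\phi\in\mathcal A(q^{2hr^2},1)$;*
3. *$\phi-\phi^2\in\mathcal A(K,36hr/q)$.*

**Proof.** *(1)* The expression $\xi\cdot z$ is a linear form in the entries of the last pair. Averaging over that pair shows that $\phi(z)$ is the probability that all coefficients of this form vanish. These coefficients are polynomials of degree at most $h-1$ in the remaining entries.

Using matrix units and zero matrices, we can make $\xi$ equal to any coordinate vector of $G$. So if $z\ne0$, one of the coefficients is a nonzero polynomial. By the Schwartz–Zippel lemma [17] it vanishes with probability at most $(h-1)/q$.

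*(2)* The function $\phi$ is an average of $q^{2hr^2}$ characters.

*(3)* Let $A^i,B^i,D^i$ be independent uniform pairs, and put

$$
\xi_l=A^1\cdots A^l\big(B^{l+1}\cdots B^h+D^{l+1}\cdots D^h\big),\qquad 0\le l\le h-1 .
$$

Then $\xi_0$ is a sum of two independent copies of $\xi$, so $\hat\xi_0=\phi^2$. Since $B^h+D^h$ is a uniform pair, $\hat\xi_{h-1}=\phi$.

Fix $1\le l\le h-1$. For families $U,V$ indexed by $\{0,1\}^2$ define

$$
L(U,V)=A^1\cdots A^{l-1}\big(UB^{l+2}\cdots B^h+VD^{l+2}\cdots D^h\big),
$$

where empty products are omitted. This random linear map involves at most $2h-4$ pairs, so it has at most $q^{(4h-8)r^2}$ values. We have

$$
\xi_{l-1}=L(B^lB^{l+1},D^lD^{l+1}),\qquad \xi_l=L(A^lB^{l+1},A^lD^{l+1}),
$$

and $L$ is independent of these arguments.

Regard a family indexed by $\{0,1\}^2$ as a $2r\times2r$ block matrix. The product of two pairs then becomes the product of a $2r\times r$ block column and an $r\times2r$ block row. Likewise $A^lB^{l+1}$ and $A^lD^{l+1}$, placed side by side, form the product of independent uniform $2r\times r$ and $r\times4r$ matrices. With $U,V$ uniform and independent of each other and of everything else, Lemma 2.2 therefore applies to each of the replacements

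$$
(B^lB^{l+1},D^lD^{l+1})\to(U,D^lD^{l+1})\to(U,V)\to(A^lB^{l+1},A^lD^{l+1}).
$$

In the first two we count the unchanged argument, which has at most $q^{4r^2}$ values, as part of a random affine map. By (R3) and (R1), $\xi_{l-1}$ and $\xi_l$ are $(3q^{(4h+13)r^2},36r/q)$-close.

It remains to add over $l$ and to note that $4h+13\le11h$ and $3h\le q^{hr^2}$. □

**Passage to finite sets.** We call $(h,q)$ *admissible* if $h\ge2$ and $q\ge(288hr)^2$.

**Proposition 2.4.** *For every admissible $(h,q)$ there are an integer $M$ and a set $\mathcal G\subset\ell_p^M$ of $q^{r^22^h}$ vectors of norm at most $1/q$ such that*

1. *each $g\in\mathcal G$ has distance at least $1/(6q)$ from the span of the others;*
2. *for each $\eta>0$ there is a subspace $V\subset\ell_p^M$ with*
$$
\operatorname{dist}(\mathcal G,V)\le\eta,\qquad\dim V\le q^{-1}\eta^{-24hr^2}.
$$

**Proof.** Take $\phi$ from Proposition 2.3, and put $w=\phi-\phi^2$ and $\epsilon=36hr/q$. Admissibility gives $8\epsilon\le q^{-1/2}$, and also $\phi<\frac12$ away from $0$. So $0\le w<\frac14$ on $G$, and

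$$
\sum_{j\ge0}\binom{2j}{j}w^j=(1-4w)^{-1/2}=|2\phi-1|^{-1}.
$$

Multiplying by $\phi-\frac12$ and adding $\frac12$, we obtain

$$
\delta=\sum_{j\ge0}\psi_j,\qquad\psi_0=\phi,\qquad\psi_j=\binom{2j}{j}\Big(\phi-\frac12\Big)w^j\quad(j\ge1). \tag{3}
$$

We have $\phi-\frac12\in\mathcal A(K,\frac32)$, and $\binom{2j}{j}\le4^j/2$ for $j\ge1$. Lemma 2.1 therefore gives $\psi_j\in\mathcal A(K^{j+1},(4\epsilon)^j)$ for all $j\ge0$. Let $u_x^j,v_y^j$ be the corresponding vectors, and set

$$
\lambda_x=\bigoplus_{j\ge0}2^{-j}u_x^j\in\ell_{p'},\qquad g_y=\frac1{2q}\bigoplus_{j\ge0}2^jv_y^j\in\ell_p .
$$

Then $\|\lambda_x\|\le2$, and (3) gives $\langle\lambda_x,g_y\rangle=\delta(x-y)/(2q)$. Hence each $g_y$ has distance at least $1/(4q)$ from the span of the others.

The blocks of $g_y$ with $j\ge J$ have total norm at most

$$
\frac1{2q}\sum_{j\ge J}(8\epsilon)^j\le q^{-1-J/2}.
$$

In particular $\|g_y\|\le1/q$, so $V=\{0\}$ serves when $\eta\ge1/q$.

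For $\eta<1/q$ let $J\ge1$ be the least integer with $q^{-1-J/2}\le\eta$. Minimality gives $q^{J/2}<(\eta\sqrt q)^{-1}$. The coordinate subspace $V$ formed by the blocks $j<J$ approximates every $g_y$ within $\eta$, and

$$
\dim V\le2K^J=2(q^{J/2})^{24hr^2}\le2q^{-12hr^2}\eta^{-24hr^2}\le q^{-1}\eta^{-24hr^2}.
$$

Finally, let $P_M$ be the projection onto the first $M$ coordinates. We have $P_Mg_y\to g_y$ in norm, also when $p=\infty$. For large $M$ it follows that $\|P_Mg\|\ge\frac23\|g\|$ on the finite dimensional span of the $g_y$. Since $\|P_M\|=1$, the set $\mathcal G=\{P_Mg_y:y\in G\}$ has all the required properties. □

**Compact sets.** We say that $X$ *contains $\ell_p^M$ uniformly* if for each $M$ there is a linear map $T:\ell_p^M\to X$ with

$$
\tfrac12\|g\|\le\|Tg\|\le\|g\|. \tag{4}
$$

Every infinite dimensional $L_p$ space has this property.

**Proposition 2.5.** *Let $X$ contain $\ell_p^M$ uniformly, and let $(h_i,q_i)$ be admissible with $q_1<q_2<\cdots$. There is a compact set $\mathcal F$ in the unit ball of $X$ such that*

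1. *$d_n(\mathcal F)\le\eta$ whenever $\eta^{-24h_ir^2}\le n$ for all $i$ with $q_i<1/\eta$;*
2. *$\bar d_m(\mathcal F)\ge1/(48q_i)$ whenever $m<q_i^{\,r^22^{h_i}}$.*

**Proof.** Let $\mathcal G_i\subset\ell_p^{M_i}$ be given by Proposition 2.4. We first find maps $T_i:\ell_p^{M_i}\to X$ satisfying (4) such that, for all finite sums and all $i$,

$$
\Big\|\sum_lT_lg_l\Big\|\ge\tfrac18\|g_i\|. \tag{5}
$$

In $L_p$ one may use disjoint supports. In general we follow Mazur's construction of basic sequences.

A closed subspace of codimension $k$ in $X$ again contains $\ell_p^M$ uniformly. To see this, embed $\ell_p^{M(k+1)}$ in $X$ and choose, in each of $M$ disjoint groups of $k+1$ coordinates, a unit vector whose image lies in the subspace.

Put $X_1=X$. Given $T_1,\dots,T_{i-1}$, let $E$ be the sum of their ranges. Choose finitely many functionals of norm one whose maximum modulus at each $u\in E$ is at least $\frac12\|u\|$. Let $X_i$ be the intersection of their kernels with $X_{i-1}$, and choose $T_i$ with range in $X_i$. Every initial partial sum in (5) then has norm at most twice that of the whole sum. So each term has norm at most four times that of the whole sum, and (5) follows from (4).

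Put $\mathcal F=\{0\}\cup\bigcup_iT_i\mathcal G_i$. This set is compact, because its pieces are finite and their norms tend to zero.

For (1), the pieces with $q_i\ge1/\eta$ are within $\eta$ of zero. For the other pieces, take the sum of the images of the subspaces from Proposition 2.4(2). Its dimension is at most $n\sum_iq_i^{-1}\le n$, since the $q_i$ are distinct powers of $2$.

For (2), any $m$ elements of $\mathcal F$ omit some $T_ig$ with $g\in\mathcal G_i$. By (5) and Proposition 2.4(1), the distance from $T_ig$ to their span is at least $\frac18\cdot\frac1{6q_i}$. □

We can now prove our main estimate.

**Theorem 2.6.** *Let $1\le p\le\infty$, $p\neq2$, let $r=\lceil1/\mu\rceil$, and let $X$ contain $\ell_p^M$ uniformly. For every integer $h\ge2$ there are a compact set $\mathcal F$ in the unit ball of $X$ and $c=c(h,r)>0$ such that for all $n,m\ge1$*

$$
d_n(\mathcal F)\le n^{-1/(24hr^2)},\qquad\bar d_m(\mathcal F)\ge c\,m^{-1/(2^hr^2)}. \tag{6}
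$$

**Proof.** Put $Q=(288hr)^2$. Apply Proposition 2.5 with $h_i=h$ and with $q_i$ running through all powers of $2$ that are at least $Q$. The choice $\eta=n^{-1/(24hr^2)}$ gives the first inequality.

Given $m$, let $i$ be the least index with $q_i^{r^22^h}>m$. Either $i=1$ and $q_i<2Q$, or $(q_i/2)^{r^22^h}\le m$. In both cases $q_i\le2Qm^{1/(2^hr^2)}$. The second inequality follows with $c=1/(96Q)$. □

**Corollary 2.7.** *Let $1\le p\le\infty$, $p\ne2$, and let $X$ be an infinite dimensional $L_p$ space or, more generally, contain $\ell_p^M$ uniformly. For $0<\alpha\le\mu^2/108$ there are a compact set $\mathcal F$ in the unit ball of $X$ and $c>0$ such that for all $n,m\ge1$*

$$
d_n(\mathcal F)\le n^{-\alpha},\qquad\sigma_m(\mathcal F)\ge\bar d_m(\mathcal F)\ge c\,m^{-\beta},\qquad\beta=2\mu^2\exp\Big(-\frac{\mu^2}{80\alpha}\Big).
$$

**Proof.** Take $h=\lfloor\mu^2/(54\alpha)\rfloor\ge2$ in Theorem 2.6. From $1/\mu\le r\le3/(2\mu)$ we get $24hr^2\le54h/\mu^2\le1/\alpha$ and

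$$
2^{-h}r^{-2}\le2\mu^2\,2^{-\mu^2/(54\alpha)}\le\beta,
$$

where the last step uses $80\ln2>54$. □

**Remark 2.8.** The lower bound holds for $\bar d_m$ and for every $m$. It therefore applies to weak greedy algorithms, to random selection, and to any other method whose $m$-th space is spanned by $m$ elements of $\mathcal F$.

**Remark 2.9.** We do not determine $\beta_{L_p}(\alpha)$ for small $\alpha$. In particular, for finite $p\ne2$ we do not know whether it is positive when $\alpha\le\mu$. In that range one still has $\sigma_m=O((\ln m)^{-\alpha})$, because the first $m+1$ greedy elements are $\sigma_m$-separated and Carl's inequality [9, Chap. 15] bounds the entropy numbers of $\mathcal F$. There is also a gap as $p\to2$: the estimate (1) ceases to apply at $\alpha=\mu$, while ours takes effect when $\alpha$ is a small multiple of $\mu^2$.

## 3. General spaces and direct estimates

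Corollary 2.7 leaves only two possible behaviours for $\beta_X$. The first part of the next theorem follows from known results and is included to complete the alternative.

**Theorem 3.1.** *Let $X$ be an infinite dimensional real Banach space.*

(i) *If $X$ has type $2-\epsilon$ and cotype $2+\epsilon$ for every $0<\epsilon<1$, then $\beta_X(\alpha)=\alpha$ for all $\alpha>0$.*

(ii) *Otherwise there is $c>0$ such that $\beta_X(\alpha)\le e^{-c/\alpha}$ for all sufficiently small $\alpha$.*

**Proof.** (i) In a space of type $a$ and cotype $b$, every $n$-dimensional subspace has Banach–Mazur distance $O(n^{1/a-1/b})$ from $\ell_2^n$ [18]. In our case these distances are $O(n^\nu)$ for every $\nu>0$. By [15, Theorem 3.2], such a bound with $\nu<\min(\alpha,\frac12)$, together with $d_n=O(n^{-\alpha})$, implies $\sigma_n=O(n^{\nu-\alpha}\sqrt{\ln n})$. Hence $\beta_X(\alpha)\ge\alpha$.

For the reverse inequality take a normalised basic sequence $(x_j)$ and put $\mathcal F=\{j^{-\alpha}x_j\}\cup\{0\}$. Then $d_n\le n^{-\alpha}$. Any $m$ elements omit one of the first $m+1$ vectors, and the coordinate functionals are uniformly bounded. So $\bar d_m\ge c(m+1)^{-\alpha}$.

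(ii) Let $p_X$ be the supremum of the types of $X$ and $q_X$ the infimum of its cotypes. The Maurey–Pisier theorem [12] states that $X$ contains $\ell_p^M$ uniformly for $p=p_X$ and for $p=q_X$. One of these numbers differs from $2$. Apply Corollary 2.7 to it and note that $2\mu^2<1$. □

In particular, if $\beta_X(\alpha)\ge c\alpha^k$ for some $c,k>0$ and all small $\alpha$, then $\beta_X(\alpha)=\alpha$ for every $\alpha$.

We turn to estimates that assume nothing about the decay of the widths. For subsets of the unit ball of a Hilbert space one has $\sigma_{2n}\le\sqrt{2d_n}$ [5] and $\bar d_{2n}\le2d_n$ [14]. Letting $h$ grow in our construction gives a single set on which every estimate of this form fails.

**Theorem 3.2.** *Let $1\le p\le\infty$, $p\ne2$, and let $X$ contain $\ell_p^M$ uniformly. There is a compact set $\mathcal F$ in the unit ball of $X$ such that for all large $n$ and $m$*

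$$
d_n(\mathcal F)\le n^{-\mu^2/(80\ln\ln n)},\qquad\bar d_m(\mathcal F)\ge\tfrac1{48}\,2^{-\sqrt{\log_2m}}. \tag{7}
$$

*Consequently $\bar d_{n^k}(\mathcal F)/d_n(\mathcal F)^\theta\to\infty$ for every integer $k\ge1$ and every $\theta>0$.*

**Proof.** For all $h$ beyond some $h_0$ the couple $(h,2^{2^h})$ is admissible. Apply Proposition 2.5 to these couples.

Put $\eta=n^{-\mu^2/(80\ln\ln n)}$. For large $n$, the condition $2^{2^h}<1/\eta$ implies $2^h\le\ln n$. For such $h$,

$$
24hr^2\ln\frac1\eta\le\frac{54}{\mu^2}\cdot\frac{\ln\ln n}{\ln2}\cdot\frac{\mu^2\ln n}{80\ln\ln n}\le\ln n .
$$

Proposition 2.5(1) now gives the first inequality in (7).

The piece with index $h$ has $2^{r^24^h}$ elements. For large $m$, the least $h$ with $2^{r^24^h}>m$ satisfies $r^24^{h-1}\le\log_2m$. Since $r\ge2$, this gives $2^h\le\sqrt{\log_2m}$, and Proposition 2.5(2) yields the second inequality.

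The last assertion follows from (7), because $\sqrt{\ln n}=o(\ln n/\ln\ln n)$. □
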